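# SWAP: Stationary WAgers on Pairs for Contextual and Adversarial Non-Linear Top-$K$ Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent repeatedly selects $K$ of $N$ arms and observes one noisy, non-linear joint reward. Agarwal et al. (2021) obtained regret $\tilde O(\kappa K\sqrt{NKT})$ when the reward function is fixed and better arms give better subsets, where $\kappa$ is a bi-Lipschitz distortion. We show that this structure can be exploited even if no reward function is ever seen twice. The ranking of the arms may depend on a context, and an adversary may choose a new non-linearity at every step, provided that some policy in a class $\Pi$ names the best subset. Our algorithm, Stationary WAgers on Pairs (SWAP), has regret $O(\kappa\sqrt{NT\log(2K)\log|\Pi|})$. Apart from the factor $\kappa\sqrt{\log 2K}$, this is the rate for linear rewards. We prove a lower bound that matches it up to logarithmic factors, including the dependence on $\kappa$. Unknown concave links cost nothing, so cascade and maximum rewards have $\kappa=1$. Finally, we show that polynomial regret extends to matroid constraints and fails for products of every other family of $K$-subsets.

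## 1 Introduction

We study subset selection when the only feedback is a single number that depends non-linearly on the selected items. A recommender shows $K$ items and learns whether the user was satisfied. A retailer offers a bundle and records the profit. In both cases, replacing an item by a better one helps, but the size of the improvement depends on the other items.

The DART algorithm of Agarwal et al. (2021) exploits this property. It averages observations over time until each arm can be accepted or rejected, so it needs a fixed reward function. In applications, however, each user has their own ranking of the items and their own way of combining them.

The standard tools for contextual bandits do not handle this case. Importance weighting has variance of order $\binom NK$. Least-squares estimates are biased for non-linear rewards. Regression needs a learnable reward model, whereas here the reward has exponentially many degrees of freedom and changes at every step.

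We avoid estimating rewards altogether. Each policy places a wager on a random perturbation of a central subset. The optimal policy's expected winnings exceed the average winnings by the agent's regret, up to a negligible error. The wagers have average second moment $O(\kappa^2N\log 2K)$. Our contributions are as follows.

1. SWAP has regret $O(\kappa\sqrt{NT\log(2K)\log|\Pi|})$ against the best subset of each step (Theorem 2).
2. Every algorithm has regret $\Omega(\kappa\sqrt{NT\log|\Pi|/\log(N/K)})$, even for $\kappa$ exponentially large in $K$ (Theorem 1).
3. We obtain the near-optimal rate $\tilde O(\kappa\sqrt{NKMT})$ for tracking $M$ successive optimal subsets, and $\tilde O(\kappa\sqrt{dNT})$ for $d$-dimensional arm features (Corollary 1). The case $M=1$ improves the bound of DART by a factor of $K$, up to logarithms.
4. Matroids are exactly the constraint families whose products admit polynomial regret (Theorem 3).

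These results concern regret rather than computation. Like Exp4, SWAP keeps a weight for every policy.

## 2 Related Works

For linear rewards, exponential weights with least-squares estimates gives regret $O(\sqrt{NT\log|\Pi|})$ (Bubeck et al., 2012). Bacchiocchi et al. (2026) attain the optimal high-probability rate against a fixed subset in polynomial time. Additive rewards also underlie the contextual results of Swaminathan et al. (2017) and Qin and Zhang (2026).

The closest work is DART, from which we take the ordering and bi-Lipschitz conditions. Agarwal et al. (2022) obtain $T^{2/3}$ regret under stochastic dominance, and Wagde and Saha (2025) study identification under an unknown monotone operator. All three treat a fixed reward function without contexts.

Chen, Han and Wang (2021) show that adversarial rewards with a non-polynomial link force regret $\Omega_K(\min\{T,\sqrt{N^KT}\})$ against the best fixed subset. Their result covers the link $x/(1+x)$, which has $\kappa=1$ in our sense. Hence our requirement that the comparator be optimal at each step cannot simply be dropped. Positive results for submodular rewards compete with a fraction of the optimum (Foster and Rakhlin, 2021; Nikolaou and Terzi, 2026; Quinn and Aggarwal, 2026). We compete with the optimum itself.

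We use several known devices:

- Exponential weights with an optimistic bonus comes from Auer et al. (2002).
- Stationary distributions are used in a similar role for swap regret (Blum and Mansour, 2007) and in kernel methods (Bubeck et al., 2017).
- Isolation by hashing is due to Valiant and Vazirani (1986).
- Integrating marginal gains along a path of product measures goes back to Owen (1972).

The new ingredient is the pair of wagers in Section 5, which tests up to $K$ swaps with one observation.

**Table 1.** Regret bounds for joint rewards in $[0,1]$.

| Algorithm | Rewards | Contexts | Regret |
|---|---|---|---|
| Exp4 (Auer et al., 2002) | arbitrary, adversarial | yes | $O\big(\sqrt{\binom NK T\log\lvert\Pi\rvert}\big)$ |
| Exp2 (Bubeck et al., 2012) | linear, adversarial | yes | $O(\sqrt{NT\log\lvert\Pi\rvert})$ |
| DART (Agarwal et al., 2021) | ordered, fixed | no | $\tilde O(\kappa K\sqrt{NKT})$ |
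| SWAP, fixed optimal subset | ordered, adversarial | no | $\tilde O(\kappa\sqrt{NKT})$ |
| SWAP, optimal policy in $\Pi$ | ordered, adversarial | yes | $O(\kappa\sqrt{NT\log(2K)\log\lvert\Pi\rvert})$ |

## 3 Problem Formulation

Let $1\le K<N$, and let $\mathcal N$ be the family of $K$-subsets of $[N]$, called actions. A policy maps contexts to actions. The agent is given a finite policy class $\Pi$ with $|\Pi|\ge2$.

At time $t$, an adversary who knows the past chooses a context $x_t$ and a mean reward $\mu_t:\mathcal N\to[0,1]$. The agent sees $x_t$, plays $S_t\in\mathcal N$, and observes only a reward $r_t\in[0,1]$ with conditional mean $\mu_t(S_t)$. The regret is
$$R=\mathbb E\sum_{t=1}^T\Big(\max_{S}\mu_t(S)-\mu_t(S_t)\Big).$$

**Definition 1.** Let $\kappa\ge1$. A function $\mu:\mathcal N\to\mathbb R$ is *$\kappa$-ordered* with scores $\theta\in\mathbb R^N$ if $\mu=g\circ v$, where the link $g:\mathbb R\to\mathbb R$ is concave and non-decreasing, and
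$$\theta_i-\theta_j\;\le\; v(A\cup\{i\})-v(A\cup\{j\})\;\le\;\kappa(\theta_i-\theta_j) \tag{1}$$
whenever $\theta_i\ge\theta_j$, $|A|=K-1$ and $i,j\notin A$. A *top set* is a set of $K$ arms with the largest scores. We write $\mathcal M_\kappa(y)$ for the closed convex cone generated by the $\kappa$-ordered functions with top set $y$.

The action $y$ maximizes every member of $\mathcal M_\kappa(y)$.

**Assumption 1 (Some policy names the good arms).** There is $\pi^*\in\Pi$, fixed before play, such that $\mu_t\in\mathcal M_\kappa(\pi^*(x_t))$ for all $t$.

The agent knows $\kappa$. The scores, the function $v$ and the link are unknown and may change at every step. The class contains the following examples.

- **The model of DART.** Its Assumptions 2 and 3, with constant $U$, give (1) with the identity link, $\theta_i=\mathbb E[X_i]/U$ and $\kappa=U^2$. Here $X_i$ is the reward of arm $i$. We use their lower Lipschitz bound only for single swaps.
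- **Cascade and multinomial logit clicks.** The rewards $1-\prod_{i\in S}(1-p_i)$ and $\sum_{i\in S}p_i/(1+\sum_{i\in S}p_i)$ are concave non-decreasing functions of a sum, so $\kappa=1$. In contrast, the cascade model has $U\ge2^{K-1}$ when the $p_i$ are distinct and at least $1/2$.
- **The maximum of independent arms.** Suppose every arm in $y$ stochastically dominates every arm outside $y$, with otherwise arbitrary laws on $[0,1]$. Then $\mathbb E\max_{i\in S}X_i=\int_0^1\big(1-\prod_{i\in S}\mathbb P(X_i\le x)\big)dx$ is a mixture of cascade rewards and lies in $\mathcal M_1(y)$.

## 4 Lower Bound on Contextual Top-$K$ Subset Selection

We first show that the distortion must multiply the entire linear rate.

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Let $K\ge100$, $n=\lfloor N/K\rfloor\ge2$, $1\le\kappa\le n^{K/40}$, $M\ge1$ and $T\ge\kappa^2NKM$. There is a class with $|\Pi|=n^{KM}$ on which every agent suffers
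$$R\ge c\,\kappa\sqrt{NKMT}=c\,\kappa\sqrt{\frac{NT\log|\Pi|}{\log n}}$$
for some instance satisfying Assumption 1. In this instance $\mu_t$ changes at most $M-1$ times.

*Proof outline.* The reward has slope $\epsilon$ far from the optimum and slope $\kappa\epsilon$ near it. An entropy argument shows that the agent visits the steep region in only an exponentially small fraction of the steps. It therefore learns at the shallow slope and pays at the steep one. Appendix A has the details. ∎

An exponential restriction on $\kappa$ is necessary, because the bound of Exp4 holds for every $\kappa$.

## 5 Proposed SWAP Algorithm

Set
$$L=1+\lceil\log_2K\rceil,\qquad \omega=161\kappa,\qquad \sigma^2=4(\omega+1)^2NL,\qquad \eta=\sqrt{\frac{\log|\Pi|}{5\sigma^2T}}.$$
The algorithm maintains a distribution $P_t$ on $\Pi$. Within step $t$, let $\nu$ be the law of $\pi(x_t)$ for $\pi\sim P_t$. The following objects are defined relative to an action $C$, called the *centre*.

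**Levels and buckets.** The *level* $\ell(y)$ of an action $y$ is the least integer $\ell\ge0$ with $|y\setminus C|\le2^\ell$. Let $m_\ell$ be the $\nu$-probability of level $\ell$, and let $\nu_\ell$ be $\nu$ conditioned on that level. Levels with $m_\ell=0$ are ignored. For each level $\ell$, place the arms independently and uniformly into $2^\ell$ buckets.

A *swap* in bucket $b$ is a pair $(i,j)$ of arms in $b$ with $i\notin C$ and $j\in C$. Applying it inserts $i$ and removes $j$. An action $y$ *proposes* $(i,j)$ in a bucket $b$ of its own level if
$$b\cap(y\setminus C)=\{i\}\quad\text{and}\quad b\cap(C\setminus y)=\{j\}.$$
Let $w_b(i,j)$ be the $\nu_\ell$-probability of this proposal, and let $\alpha_b=\sum_{i,j}w_b(i,j)\le1$. Let $p_b$ and $q_b$ be the marginals of $i$ and $j$ under $w_b/\alpha_b$. Put
$$a_b(i,j)=1-(1-p_b(i))(1-q_b(j)).$$
Buckets with $\alpha_b=0$ are ignored.

**Experiments.** The *direct* experiment ($k=1$) and the *hybrid* experiment ($k=2$) use the rates
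$$\lambda^1_b(i,j)=w_b(i,j)\,a_b(i,j),\qquad \lambda^2_b(i,j)=\alpha_b\,p_b(i)\,q_b(j).$$
Each has total mass at most one. For $s\in[0,1/2]$, the procedure $\mathrm{Perturb}(C,\ell,k,s)$ treats the buckets of level $\ell$ independently. In bucket $b$ it applies the swap $z$ with probability $s\lambda_b^k(z)$, and otherwise does nothing. We write $Z_b$ for the applied swap, with $Z_b=0$ if there is none. The buckets are disjoint, so the result is an action.

**Wagers.** Let $u\in(0,1)$ and $s=u^2/2$, and write $\mathbf e$ for point masses. If $y$ is in the support of $\nu$ and proposes $(i,j)$ in $b$, its wagers are the signed measures
$$\beta^1_{y,b}=(\omega+1-u)\,a_b(i,j)\,\mathbf e_{(i,j)},$$
$$\beta^2_{y,b}=(1-u)\,p_b\otimes q_b+\omega\big[(\mathbf e_i-p_b)\otimes q_b+p_b\otimes(\mathbf e_j-q_b)\big].$$
In all other buckets its wagers are zero. Each $\beta^k_{y,b}$ vanishes wherever $\lambda^k_b$ does.

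The direct wager says that the proposed swap helps. Testing all $K(N-K)$ swaps this way would cost too much variance, so this wager is large only when $i$ or $j$ is popular. The hybrid wager covers the remaining case. It says separately that $i$ is a good arm to insert and that $j$ is a good arm to remove.

**Payoffs.** Drop the superscript $k$, and write $\|\beta\|_b^2=\sum_z\beta(z)^2/\lambda_b(z)$. If level $\ell$ is played, define for its buckets
$$\chi_{y,b}=\begin{cases}\dfrac{\beta_{y,b}(Z_b)}{s\lambda_b(Z_b)},&Z_b\ne0,\\[2ex]-\dfrac{\sum_z\beta_{y,b}(z)}{1-s\sum_z\lambda_b(z)},&Z_b=0.\end{cases}$$
For every $y$ in the support of $\nu$, let
$$\phi(y)=\frac{u\,\mathbf 1\{\ell(y)=\ell\}}{m_\ell}\sum_b\chi_{y,b},\qquad W(y)=\frac4{m_{\ell(y)}}\sum_b\|\beta_{y,b}\|_b^2,$$
where the sums run over the buckets of level $\ell(y)$. The payoff is
$$G_t(y)=\begin{cases}\min\{r_t\phi(y),1/\eta\}+\eta W(y)/4,&\eta^2W(y)\le1,\\ 1/\eta,&\text{otherwise.}\end{cases} \tag{2}$$

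**Algorithm 1: SWAP.** Let $P_1$ be uniform. For $t=1,\dots,T$:

1. Observe $x_t$ and form $\nu$.
2. Start from an arbitrary action $C$, and draw $J$ uniformly from $\{0,\dots,\lceil\sqrt T\rceil-1\}$. Repeat $J$ times: compute the levels at $C$, draw fresh buckets and $\ell\sim(m_\ell)$, and replace $C$ by $\mathrm{Perturb}(C,\ell,1,1/2)$. No action is played during this simulation.
3. At the resulting centre $C$, draw fresh buckets for all levels. Draw $k$ uniformly from $\{1,2\}$ and $u$ uniformly from $(0,1)$.
4. Draw $\ell\sim(m_\ell)$, play $S_t=\mathrm{Perturb}(C,\ell,k,u^2/2)$, and observe $r_t$.
5. Set $P_{t+1}(\pi)\propto P_t(\pi)\exp\big(\eta G_t(\pi(x_t))\big)$.

Line 2 makes the centre nearly stationary under the direct experiment. The norms in $W$ have closed forms (Appendix B), so one step takes $\tilde O(\sqrt T\,(N+K|\Pi|))$ operations.

## 6 Regret Analysis

Fix a step $t$. Let $\mathbb E_t$ condition on the past, $x_t$ and $\mu_t$. Let $\mathcal H$ contain in addition all random choices of lines 2 and 3.

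### 6.1 Mean and variance of the wagers

For a function $\mu$ and a bucket $b$, perturb the other buckets of its level as in experiment $k$ with parameter $s$. Let $D_b(z)$ be the expected change in $\mu$ from then applying the swap $z$ in $b$. Define
$$V_\mu(y)=u\sum_b\langle\beta_{y,b},D_b\rangle,\qquad\text{where }\langle\beta,D\rangle=\sum_z\beta(z)D(z).$$
This quantity is $\mathcal H$-measurable and linear in $\mu$.

**Lemma 1.** For every $y$ in the support of $\nu$,
$$\mathbb E[r_t\phi(y)\mid\mathcal H]=V_{\mu_t}(y),\qquad \mathbb E[\phi(y)^2\mid\mathcal H]\le W(y),\qquad |V_\mu(y)|\le5\omega K(\max\mu-\min\mu).$$
Moreover, $\sum_y\nu(y)W(y)\le\sigma^2$.

*Proof sketch.* Variances add over buckets. Each bucket contributes in proportion to its number of arms rather than its number of pairs. See Appendix B. ∎

### 6.2 Regret from the wagers

The next lemma holds for arbitrary rewards.

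**Lemma 2.** $\displaystyle \mathbb E_t\sum_y\nu(y)V_{\mu_t}(y)\le\mathbb E_t[\mu_t(S_t)-\mu_t(C)]+\frac{\omega}{2\sqrt T}.$

*Proof sketch.* The terms with coefficient $1-u$ integrate to the effect of exploration. The hybrid terms with coefficient $\omega$ cancel across policies. The direct terms with coefficient $\omega$ telescope along the simulated chain. See Appendix C. ∎

**Lemma 3.** If $\nu(y)>0$ and $\mu\in\mathcal M_\kappa(y)$, then $\mathbb E_t[V_\mu(y)\mid C]\ge\mu(y)-\mu(C)$.

*Proof sketch.* Where $y$ proposes $(i,j)$, arm $i$ is the best available insertion and $j$ is the best available removal. The two wagers collect fractions $a_b$ and $1-a_b$ of a common lower bound on the gain of this swap. Hashing isolates each misplaced arm with constant probability. See Appendix D. ∎

Subtracting Lemma 2 from Lemma 3 cancels the reward of the centre and leaves the regret of the step. This gives our main result, which also tolerates misspecification.

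**Theorem 2.** Fix $\pi^*\in\Pi$, and let $\varepsilon_t$ be the sup-norm distance from $\mu_t$ to $\mathcal M_\kappa(\pi^*(x_t))$. Then SWAP satisfies
$$R\le1700\,\kappa\Big(\sqrt{NLT\log|\Pi|}+K\,\mathbb E\sum_{t=1}^T\varepsilon_t\Big).$$
Under Assumption 1 the second term is zero.

The proof is in Appendix E. The bound exceeds that of Theorem 1 by a factor $O(\sqrt{\log K\log(N/K)})$.

**Corollary 1.**

(a) If $\mu_t\in\mathcal M_\kappa(y)$ for one unknown action $y$, regret $O(\kappa\sqrt{NKLT\log(eN/K)})$ is attainable.

(b) Suppose $\mu_t\in\mathcal M_\kappa(y_t)$ for an unknown sequence $(y_t)$, fixed before play, with at most $M-1$ changes. Given $M$, regret $O(\kappa\sqrt{NLMT(K\log(eN/K)+\log T)})$ is attainable.

(c) Suppose $\mu_t$ is $\kappa$-ordered with a 1-Lipschitz link and scores $\langle\vartheta,x_{t,i}\rangle$. Let the unknown $\vartheta$ and the observed features $x_{t,i}$ lie in the unit ball of $\mathbb R^d$. Then regret $O(\kappa\sqrt{dNLT\log(3\kappa KT)})$ is attainable.

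*Proof.* For (a), use the constant policies. For (b), use time as the context and take all sequences with at most $M-1$ changes. There are at most $(T\binom NK)^M$ of them.

For (c), take an $\epsilon$-net of the ball of size at most $(3/\epsilon)^d$, with $\epsilon=1/(\kappa K^2T)$. Each net point gives the policy that selects its top set. Let $y'$ be the set selected by the point nearest to $\vartheta$, and let $y$ be a true top set. Pair the arms of $y\setminus y'$ with those of $y'\setminus y$. The true scores within a pair differ by at most $2\epsilon$.

Exchanging the labels within all pairs turns $\mu_t$ into a member of $\mathcal M_\kappa(y')$. By (1), it changes each value by at most $2\kappa K\epsilon$. Thus $K\sum_t\varepsilon_t\le2$, and Theorem 2 applies. ∎

## 7 Other Constraint Families

Suppose that the agent and the benchmark are both restricted to a non-empty family $\mathcal B\subseteq\mathcal N$, and that policies output rankings of the arms. Let $\mathcal B^m$ be the product family, whose actions select one member of $\mathcal B$ in each of $m$ disjoint copies of the arms.

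**Theorem 3.**

(a) Let $\mathcal B$ be the bases of a matroid. Suppose each $\mu_t$ is $\kappa$-ordered, with scores that are non-increasing along the ranking $\pi^*(x_t)$. Then regret $O(\kappa K\sqrt{NT\log|\Pi|})$ is attainable.

(b) Let $\mathcal B$ be any other family, and let $\kappa>1$. There is $c=c(\mathcal B,\kappa)>0$ such that, for all $m$ and $T$, every agent on $\mathcal B^m$ suffers
$$R\ge c\min\{T/m^2,\sqrt{2^mT}\}$$
for some fixed $\kappa$-ordered reward. This holds even when the scores are known.

The proof is in Appendix F. Products of matroids are matroids. Hence, for $\kappa>1$, the families $\mathcal B^m$ admit regret $\mathrm{poly}(m)\sqrt{T\log|\Pi|}$ if and only if $\mathcal B$ is the family of bases of a matroid.

## 8 Conclusion

When better arms give better subsets, a policy class containing the optimal policy can replace a model of the reward. In the regime of Theorem 1, the minimax regret is $\kappa\sqrt{NT\log|\Pi|}$ up to logarithmic factors, even if the non-linearity changes adversarially.

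Three limitations remain. SWAP needs an upper bound on $\kappa$. Its running time is linear in $|\Pi|$, which is exponential for the classes in Corollary 1, whereas DART runs in near-linear time. We also do not know whether the extra factor $K$ in Theorem 3(a) is necessary.

## Appendix A. Proof of Theorem 1

Form $K$ disjoint groups of $n$ arms. Divide time into $M$ blocks of length at least $T_0=\lfloor T/M\rfloor$, and let the context be the block index. A policy selects one arm per group in each block, so $|\Pi|=n^{KM}$.

Draw $\pi^*$ uniformly. Its choices in different blocks are independent. Since $nK\ge N/2$, it suffices to prove average regret $\Omega(\kappa K\sqrt{nT_0})$ over $T_0$ steps of one block, for a deterministic agent.

Let $y=\{y_1,\dots,y_K\}$ be the hidden action. Put $\epsilon=c_0\sqrt{n/T_0}$, where $c_0$ is a small absolute constant. Consider Bernoulli rewards with means
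$$\mu_y(S)=\tfrac12+\epsilon|S\cap y|,\qquad \mu'_y(S)=\mu_y(S)+(\kappa-1)\epsilon\,(|S\cap y|-0.9K)_+.$$
The hard instance is $\mu'_y$, which is $\kappa$-ordered with scores $\epsilon\mathbf 1_y$. Since $\kappa\epsilon K\le\sqrt2c_0$, all means lie in $[1/2,3/4]$. On this interval $\mathrm{kl}(p,q)\le6(p-q)^2$.

Let $Q_y$ and $Q'_y$ be the corresponding laws of the transcript $\mathcal O$. Define $Q_{y^{-k}}$ in the same way as $Q_y$, using $y^{-k}=y\setminus\{y_k\}$. Steps 1 and 2 take place under $Q_y$.

**Step 1: the transcript leaves most of the entropy of $y$.** Let $n_k$ count all selections of arms in group $k$. Then $\sum_kn_k\le KT_0$, so at most a fraction $c_0$ of the groups have $n_k>T_0/c_0$.

Stop the transcript just before this count would exceed $T_0/c_0$. Averaged over $y_k$, the divergence $\mathrm{KL}(Q_{y^{-k}}\|Q_y)$ of the stopped transcript is at most $6\epsilon^2T_0/(c_0n)=6c_0$. The total variation between the full transcripts is at most that between the stopped ones plus $Q_y(n_k>T_0/c_0)$. By Pinsker's inequality, the average of $\mathrm{TV}(Q_y,Q_{y^{-k}})$ over $k$ and $y$ is at most $\zeta=\sqrt{3c_0}+c_0$.

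By the triangle inequality, the posterior of $y_k$ given $(y^{-k},\mathcal O)$ is on average within $2\zeta$ of uniform. A law on $n$ points at distance $x$ from uniform has entropy at least $(1-x)\log n-h(x)$, where $h$ is the binary entropy. This follows from Fano's inequality applied to a maximal coupling. For small $c_0$, concavity of $h$ gives
$$\mathbb H(y\mid\mathcal O)\ge\sum_k\mathbb H(y_k\mid y^{-k},\mathcal O)\ge0.99K\log n.$$

**Step 2: close actions are rarely played.** Call $S$ *close* if $|S\cap y|>0.9K$. For fixed $S$, the overlap is a sum of $K$ independent indicators with total mean at most $K/n$. The Chernoff bound shows that $S$ is close with probability at most
$$\exp\big(-K\,\mathrm{kl}(0.9,1/n)\big)\le\exp\big(-K(0.9\log n-h(0.9))\big)\le n^{-0.4K}.$$

Sample $I=\lfloor n^{K/10}\rfloor$ time steps independently and uniformly. Let $\mathcal E$ be the event that a close action is played at one of them. Given the transcript, the sampled steps and $\mathcal E$, at most $n^{0.7K}$ values of $y$ are possible. Hence
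$$0.99K\log n\le\log2+\big(1-0.3\,\mathbb P(\mathcal E)\big)K\log n,$$
which gives $\mathbb P(\mathcal E)\le1/15$.

Let $\mathcal F$ be the event that close actions are played in at least $T_0/I$ steps. Given $\mathcal F$, the event $\mathcal E$ has probability at least $1-1/e$. Thus $\mathbb P(\mathcal F)<1/8$.

**Step 3: change of measure.** Fix $y$. Stop when the number of close plays first reaches $T_0/I$, before observing that play's reward. The stopped transcript determines $\mathcal F$. The laws $Q_y$ and $Q'_y$ differ only on close plays, so their divergence on the stopped transcript is at most
$$6(0.1\kappa\epsilon K)^2\,\frac{T_0}{I}\le0.12\,c_0^2K^2n^{1-K/20}\le75c_0^2.$$
Here we used $\kappa^2\le n^{K/20}$, $n\ge2$ and $K\ge100$.

For small $c_0$, the average of $Q'_y(\mathcal F)$ is therefore at most $1/4$. Outside $\mathcal F$, at least $T_0/2$ plays are not close, and each costs at least $0.1\kappa\epsilon K$. The average regret is at least $\frac3{80}c_0\kappa K\sqrt{nT_0}$. ∎

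## Appendix B. Proof of Lemma 1

Condition on $\mathcal H$ and on the level $\ell(y)$ being played. For every function $f$ of $Z_b$,
$$\mathbb E[f(Z_b)\chi_{y,b}]=\sum_z\beta_{y,b}(z)\big(f(z)-f(0)\big).$$
The buckets are independent, so $\mathbb E[\mu_t(S_t)\chi_{y,b}]=\langle\beta_{y,b},D_b\rangle$. The level $\ell(y)$ is played with probability $m_{\ell(y)}$, which proves the first claim.

The variables $\chi_{y,b}$ are independent and centred. By Cauchy–Schwarz, $(\sum_z\beta_{y,b}(z))^2\le\|\beta_{y,b}\|_b^2$. Since $s\le1/2$,
$$\mathbb E\chi_{y,b}^2\le(1/s+2)\|\beta_{y,b}\|_b^2\le4\|\beta_{y,b}\|_b^2/u^2.$$
This proves the second claim. The third holds because $y$ proposes in at most $K$ buckets, and each wager has $\ell_1$ norm at most $1+4\omega$.

For the last claim, fix a bucket with $n_b$ arms and drop its subscript. A direct wager on $(i,j)$ satisfies $\|\beta\|^2=(\omega+1-u)^2a(i,j)/w(i,j)$. Its $\nu_\ell$-average is at most
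$$(\omega+1)^2\sum_{i,j}\big(p(i)+q(j)\big)\le(\omega+1)^2n_b.$$
The three parts of a hybrid wager have orthogonal densities with respect to $p\otimes q$. Therefore
$$\|\beta\|^2=\frac1\alpha\Big[(1-u)^2+\omega^2\Big(\frac1{p(i)}+\frac1{q(j)}-2\Big)\Big]\le\frac{\omega^2}{\alpha}\Big(\frac1{p(i)}+\frac1{q(j)}\Big).$$
Since $w/\alpha$ has marginals $p$ and $q$, the $\nu_\ell$-average is at most $\omega^2n_b$. Summing over buckets and over at most $L$ levels gives $\sum_y\nu(y)W(y)\le\sigma^2$. ∎

## Appendix C. Proof of Lemma 2

Fix $C$ and the buckets. Let $F_{\ell,k}(s)$ be the mean of $\mu_t$ under $\mathrm{Perturb}(C,\ell,k,s)$. Then $F_{\ell,k}(0)=\mu_t(C)$, and the product rule gives $F'_{\ell,k}(s)=\sum_b\langle\lambda^k_b,D_b\rangle$.

By the definitions of the wagers,
$$\sum_y\nu_\ell(y)\beta^k_{y,b}=\big(1-u+\omega\mathbf 1\{k=1\}\big)\lambda^k_b.$$
Consequently
$$\sum_y\nu(y)V_{\mu_t}(y)=\sum_\ell m_\ell\big(1-u+\omega\mathbf 1\{k=1\}\big)\frac{d}{du}F_{\ell,k}(u^2/2).$$
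Integration by parts gives
$$\int_0^1(1-u)\frac d{du}F_{\ell,k}(u^2/2)\,du=\int_0^1F_{\ell,k}(u^2/2)\,du-\mu_t(C).$$

Let $C^+$ be the result of one further move of the chain in line 2. Averaging over $u$, $k$, the buckets and $C$ yields
$$\mathbb E_t\sum_y\nu(y)V_{\mu_t}(y)=\mathbb E_t[\mu_t(S_t)-\mu_t(C)]+\frac\omega2\,\mathbb E_t[\mu_t(C^+)-\mu_t(C)].$$
The number of moves $J$ is uniform, so the last expectation telescopes. It is at most $1/\lceil\sqrt T\rceil$. ∎

## Appendix D. Proof of Lemma 3

The inequality is linear in $\mu$. We may therefore assume that $\mu=g\circ v$ is $\kappa$-ordered with scores $\theta$ and top set $y$. If $y=C$, both sides vanish, so assume $y\ne C$.

For $x\ge0$, put $\Gamma(v_0,x)=g(v_0+x)-g(v_0)$. By concavity, $\Gamma$ is non-increasing in $v_0$. In $x$ it is non-negative, non-decreasing and subadditive, and $\Gamma(v_0,\kappa x)\le\kappa\Gamma(v_0,x)$.

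**Step 1: one bucket.** Suppose $y$ proposes $(i,j)$ in $b$. Let $\Delta_b=\theta_i-\theta_j\ge0$ and $a=a_b(i,j)$. Fix the outcomes of the other buckets, and regard $\mu$ and $v$ as functions of the outcome in $b$. Put $v_0=v(0)$.

By (1), $\mu(i,j)-\mu(0)\ge\Gamma(v_0,\Delta_b)$. Averaging over the other buckets in the direct experiment gives
$$\langle\beta^1_{y,b},D_b\rangle\ge\omega a\,\mathbb E\,\Gamma(v_0,\Delta_b). \tag{3}$$

For the hybrid experiment, draw $(i',j')\sim p_b\otimes q_b$ and set
$$H=\mu(i,j')+\mu(i',j)-2\mu(i',j').$$
The value of the wager is the expectation of $(1-u)(\mu(i',j')-\mu(0))+\omega H$.

By the definition of a proposal, $i'\ne i$ implies $i'\notin y$, and $j'\ne j$ implies $j'\in y$. Hence $x_1=\theta_i-\theta_{i'}$ and $x_2=\theta_{j'}-\theta_j$ are non-negative. With $v'=v(i',j')$, condition (1) gives
$$H\ge\Gamma(v',x_1)+\Gamma(v',x_2)\ge\Gamma(v',x_1+x_2)\ge0,$$
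$$\mu(0)-\mu(i',j')\le\mu(i,j)-\mu(i',j')\le\Gamma\big(v',\kappa(x_1+x_2)\big)\le\kappa H.$$
The value of the wager is thus at least $(\omega-\kappa)\mathbb EH$.

With probability $1-a$, both $i'\ne i$ and $j'\ne j$. In that case $\theta_{i'}\le\theta_{j'}$, so $v'\le v_0$ and $x_1+x_2\ge\Delta_b$. It follows that $H\ge\Gamma(v_0,\Delta_b)$. Therefore
$$\langle\beta^2_{y,b},D_b\rangle\ge(\omega-\kappa)(1-a)\,\mathbb E\,\Gamma(v_0,\Delta_b). \tag{4}$$

**Step 2: a common lower bound.** The law of $v_0$ differs between (3) and (4), so we need a bound valid for both.

Choose $\tau$ with $\min_{l\in y}\theta_l\ge\tau\ge\max_{l\notin y}\theta_l$. Let $\delta_l=|\theta_l-\tau|$ for $l\in y\triangle C$, and $\delta_l=0$ otherwise. Put $\bar\delta=\sum_l\delta_l$. Every swap $(i',j')$ satisfies $\theta_{i'}-\theta_{j'}\le\delta_{i'}+\delta_{j'}$, so it raises $v$ by at most $\kappa(\delta_{i'}+\delta_{j'})$.

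Define $\gamma(x)=\Gamma(v(C),\kappa x)$. Moving from $C$ to $y$ one swap at a time gives
$$\mu(y)-\mu(C)\le\gamma(\bar\delta). \tag{5}$$
If $\bar\delta=0$, the lemma follows from (3)–(5). Assume $\bar\delta>0$.

Let $X$ be the sum of $\delta_l$ over the arms moved in buckets other than $b$. Then $v_0\le v(C)+\kappa X$. Since $\Delta_b=\delta_i+\delta_j$, we also have $X+\Delta_b\le\bar\delta$. The properties of $\Gamma$ give
$$\Gamma(v_0,\Delta_b)\ge\frac1\kappa\big(\gamma(X+\Delta_b)-\gamma(X)\big).$$

The function $\gamma$ is concave and non-decreasing with $\gamma(0)=0$. On $[0,\bar\delta]$ it can be written as
$$\gamma(x)=\int_{(0,\bar\delta]}\min\{x,c\}\,\xi(dc),$$
where $\xi$ is the non-negative measure whose tail $\xi((x,\bar\delta])$ is the right derivative of $\gamma$ at $x<\bar\delta$. For each $c\in(0,\bar\delta]$,
$$\min\{X+\Delta_b,c\}-\min\{X,c\}\ge\min\{\Delta_b,c\}\Big(1-\frac{\min\{X,c\}}c\Big).$$

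Let $\bar\delta_c=\sum_l\min\{\delta_l,c\}$, and note that $\bar\delta_c\ge c$. In either experiment each arm is moved with probability at most $s$, so $\mathbb E\min\{X,c\}\le s\bar\delta_c$. Hence in both experiments
$$\mathbb E\,\Gamma(v_0,\Delta_b)\ge\Lambda_b(s):=\frac1\kappa\int\min\{\Delta_b,c\}\Big(1-\frac{s\bar\delta_c}c\Big)_+\xi(dc). \tag{6}$$

**Step 3: summing over buckets.** Let $d=|y\setminus C|$ and $B=2^{\ell(y)}$, so that $B/2<d\le B$. A given arm of $y\triangle C$ belongs to a proposal of $y$ with probability
$$\frac dB\Big(1-\frac1B\Big)^{2(d-1)}\ge\frac1{2e^2}\ge\frac1{15}.$$
For $B=1$ this probability equals one.

Let $\sum_b'$ run over the buckets in which $y$ proposes. Since $\min\{\Delta_b,c\}\ge\frac12(\min\{\delta_i,c\}+\min\{\delta_j,c\})$, averaging over the buckets gives
$$\mathbb E\,{\sum_b}'\min\{\Delta_b,c\}\ge\frac{\bar\delta_c}{30}.$$
Restricting the integral to $s\le c/(2\bar\delta_c)\le1/2$ gives
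$$\int_0^{1/2}\Big(1-\frac{s\bar\delta_c}c\Big)_+ds\ge\frac{3c}{8\bar\delta_c}.$$

Each experiment has probability $1/2$, and $u\,du=ds$. Combining (3), (4) and (6),
$$\mathbb E_t[V_\mu(y)\mid C]\ge\frac{\omega-\kappa}2\,\mathbb E\,{\sum_b}'\int_0^{1/2}\Lambda_b(s)\,ds\ge\frac{\omega-\kappa}{160\kappa}\int c\,\xi(dc)=\gamma(\bar\delta).$$
Inequality (5) completes the proof. ∎

## Appendix E. Proof of Theorem 2

If $1/\eta<5\omega K$, then $5\sigma^2\eta\ge1$. In that case $R\le T\le\log|\Pi|/\eta$, which is within the claimed bound. Assume therefore that $1/\eta\ge5\omega K$. Writing $V=V_{\mu_t}$, Lemma 1 gives $|V(y)|\le1/\eta$.

We claim that
$$V(y)\le\mathbb E[G_t(y)\mid\mathcal H]\le V(y)+2\eta W(y),\qquad \mathbb E[G_t(y)^2\mid\mathcal H]\le3W(y). \tag{7}$$
Which case of (2) applies is determined by $\mathcal H$.

- In the first case, the mean bounds follow from Lemma 1 and $0\le(x-1/\eta)_+\le\eta x^2/4$. The second moment is at most $2W+\eta^2W^2/8\le3W$.
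- In the second case, $0\le1/\eta-V\le2/\eta\le2\eta W$, and $G_t^2=\eta^{-2}\le W$.

We always have $\eta G_t\le5/4$, and $e^x\le1+x+x^2$ for $x\le5/4$. Telescoping the logarithm of the total weight gives
$$\sum_t\Big(G_t(y_t^*)-\sum_y\nu(y)G_t(y)\Big)\le\frac{\log|\Pi|}\eta+\eta\sum_t\sum_y\nu(y)G_t(y)^2,$$
where $y_t^*=\pi^*(x_t)$. By (7) and Lemma 1,
$$\mathbb E\sum_t\Big(V(y_t^*)-\sum_y\nu(y)V(y)\Big)\le\frac{\log|\Pi|}\eta+5\eta\sigma^2T\le1450\,\kappa\sqrt{NLT\log|\Pi|}. \tag{8}$$

Let $\tilde\mu_t\in\mathcal M_\kappa(y_t^*)$ be at distance $\varepsilon_t$ from $\mu_t$. The policy $\pi^*$ has positive weight, so Lemma 3 applies to $\tilde\mu_t$. Applying the third bound of Lemma 1 to $\mu_t-\tilde\mu_t$, we obtain
$$\mathbb E_tV(y_t^*)\ge\max_S\mu_t(S)-\mathbb E_t\mu_t(C)-(10\omega K+2)\varepsilon_t.$$
Subtract Lemma 2, sum over $t$ and use (8):
$$R\le1450\,\kappa\sqrt{NLT\log|\Pi|}+81\kappa\sqrt T+1612\,\kappa K\,\mathbb E\sum_t\varepsilon_t.$$
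Since $N\log|\Pi|\ge1$, the theorem follows. ∎

## Appendix F. Proof of Theorem 3

Write $\theta(S)=\sum_{i\in S}\theta_i$.

**(a)** We use two exchange properties of distinct bases $C$ and $y$ (Brualdi, 1969).

1. There are $i\in y\setminus C$ and $j\in C\setminus y$ such that both $C-j+i$ and $y-i+j$ are bases.
2. There is a bijection $\psi:C\setminus y\to y\setminus C$ such that every $C-j+\psi(j)$ is a base.

Run Algorithm 1 with $\nu$ a law on rankings and with the chain started at a base. Use one level, one bucket, only the direct experiment, and $\omega=2\kappa K$.

A ranking with greedy base $y$ fixes a bijection $\psi$. It proposes every swap $(\psi(j),j)$ in which it ranks $\psi(j)$ above $j$. Let $\lambda(z)$ be the $\nu$-probability that $z$ is proposed, divided by $K$. The ranking wagers $(\omega+1-u)/K$ on each swap it proposes. At most one swap is applied at a time, so all centres and all played actions are bases.

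The average wager is $(\omega+1-u)\lambda$. The average squared norm is at most $(\omega+1)^2\sum_z1/K\le(\omega+1)^2N$. Thus Lemma 1 holds with $L=1$, and Lemma 2 holds with $\omega$ in place of $\omega/2$.

Now consider the true ranking, whose greedy base $y$ maximizes $\theta$. In the first exchange property, optimality of $y$ forces $\theta_i\ge\theta_j$. Iterating this exchange and using (1) gives
$$0\le v(y)-v(C)\le\kappa\big(\theta(y)-\theta(C)\big).$$
In particular, $y$ is optimal in $\mathcal B$. The score differences of the proposed swaps are non-negative, and their sum is at least $\theta(y)-\theta(C)$. Subadditivity of $\Gamma$ shows that the true ranking satisfies
$$\mathbb E_t[V\mid C]\ge\frac\omega{2K}\,\Gamma\big(v(C),\theta(y)-\theta(C)\big)\ge\mu_t(y)-\mu_t(C).$$
This replaces Lemma 3. The argument of Appendix E gives regret $O(\omega\sqrt{NT\log|\Pi|})$.

**(b)** A family of $K$-sets is the family of bases of a matroid if and only if every edge of the convex hull of its indicator vectors is parallel to some $\mathbf e_i-\mathbf e_j$ (Gelfand et al., 1987). Take an edge of the polytope of $\mathcal B$ that is not of this form.

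The vectors maximized exactly on this edge form a non-empty relatively open subset of a hyperplane. That hyperplane differs from every $\{\theta_i=\theta_j\}$. Hence there is $\theta^0\in[0,1]^N$ with distinct entries and exactly two maximizers in $\mathcal B$. Let $\gamma_0$ be the smallest gap between its entries.

Give copy $l\in\{0,\dots,m-1\}$ the scores $(\theta^0+l\gamma_0/(2m))/(8mK)$, and call the combined vector $\theta$. Its entries differ by at least $\gamma_1=\gamma_0/(16m^2K)$, and it has $2^m$ maximizers in $\mathcal B^m$. For each maximizer $y$, consider Bernoulli rewards with means
$$\mu_0(S)=\tfrac12+\theta(S)-\max_{S'\in\mathcal B^m}\theta(S'),\qquad \mu_y(S)=\mu_0(S)+\epsilon\mathbf 1\{S=y\},$$
where $\epsilon=\min\{\rho\gamma_1,\frac18\sqrt{2^m/T}\}$ and $\rho=(\kappa-1)/(\kappa+1)$.

A swap with score difference $\Delta>0$ raises $\mu_y$ by between $(1-\rho)\Delta$ and $(1+\rho)\Delta$. So every $\mu_y$ is $\kappa$-ordered with the same scores $(1-\rho)\theta$.

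Under $\mu_0$, some maximizer $y$ is played at most $T/2^m$ times in expectation. The divergence between the transcripts under $\mu_0$ and $\mu_y$ is then at most $6\epsilon^2T/2^m\le6/64$, so their total variation is below $1/4$. Under $\mu_y$, the agent therefore plays $y$ at most $3T/4$ times in expectation. Its regret is at least $\epsilon T/4$. ∎

## References

- M. Agarwal, V. Aggarwal, C. J. Quinn and A. K. Umrawal (2021). DART: aDaptive Accept RejecT for non-linear top-$K$ subset identification. arXiv:2011.07687; conference version in *AAAI*.
- M. Agarwal, V. Aggarwal, A. K. Umrawal and C. J. Quinn (2022). Stochastic top $K$-subset bandits with linear space and non-linear feedback with applications to social influence maximization. *ACM/IMS Transactions on Data Science*.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
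- F. Bacchiocchi, T. Cesari and R. Colomboni (2026). An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231.
- A. Blum and Y. Mansour (2007). From external to internal regret. *JMLR*.
- R. A. Brualdi (1969). Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society*.
- S. Bubeck, N. Cesa-Bianchi and S. M. Kakade (2012). Towards minimax policies for online linear optimization with bandit feedback. *COLT*.
- S. Bubeck, Y. T. Lee and R. Eldan (2017). Kernel-based methods for bandit convex optimization. *STOC*.
- X. Chen, Y. Han and Y. Wang (2021). Adversarial combinatorial bandits with general non-linear reward functions. *ICML*.
- D. P. Foster and A. Rakhlin (2021). On submodular contextual bandits. arXiv:2112.02165.
- I. M. Gelfand, R. M. Goresky, R. D. MacPherson and V. V. Serganova (1987). Combinatorial geometries, convex polyhedra, and Schubert cells. *Advances in Mathematics*.
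- I. Nikolaou and E. Terzi (2026). Efficient online submodular maximization with bandit feedback. arXiv:2611.11808.
- G. Owen (1972). Multilinear extensions of games. *Management Science*.
- H. Qin and C. Zhang (2026). Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686.
- C. J. Quinn and V. Aggarwal (2026). Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992.
- A. Swaminathan, A. Krishnamurthy, A. Agarwal, M. Dudík, J. Langford, D. Jose and I. Zitouni (2017). Off-policy evaluation for slate recommendation. *NeurIPS*.
- L. G. Valiant and V. V. Vazirani (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*.
- A. Wagde and A. Saha (2025). Efficient top-$k$ recovery of general combinatorial bandits with a reduction to relative feedback. *OPT Workshop, NeurIPS*.
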